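\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{question}{Question}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{How well does a Gaussian extreme learning machine approximate? A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An extreme learning machine (ELM) with Gaussian kernel fits data by
$n$ randomly centered translates of a kernel of width $\sigma$. The
main theorem of Lin, Liu, Fang and Xu bounds its uniform approximation
error by $C(\omega_s(f,\sigma)+\sigma^d\|f\|)$ with confidence
$1-2\exp\{-cn\sigma^{2d}\}$. Their proof takes nine lemmas. We give a
proof from two elementary lemmas, both proved in full, and Jackson's
theorem. It covers every distribution of the centers that is not
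singular with respect to Lebesgue measure. The original statement puts
no condition on this distribution, and is false without one. The same
proof improves the bound to
$C(\omega_s(f,\sigma^\gamma)+e^{-1/\sigma}\|f\|)$ for every
$\gamma\in[1,2)$. As a consequence, ELM with plain least squares
attains the minimax learning rate, up to an arbitrarily small loss in
the exponent.
\end{abstract}

\section{Introduction}

An extreme learning machine (ELM) \cite{Huang2006} is a network whose
hidden parameters are drawn at random and then frozen, so that training
is a linear least squares problem. For radial neurons the idea goes
back to Broomhead and Lowe \cite{Broomhead1988}. The basic theoretical
question is how much accuracy is lost by leaving the hidden layer to
chance.

Lin, Liu, Fang and Xu \cite{Lin2015} studied this question for the
Gaussian kernel. Their main theorem \cite[Theorem 1]{Lin2015} is a
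Jackson-type estimate that holds with high probability, and their upper
bounds for learning are built on it. They extend the target function
to $\mathbf R^d$, convolve it with the kernel, and discretize the
convolution by a random cubature formula. That formula is transferred
from a trigonometric one, which comes from a Marcinkiewicz--Zygmund
inequality, which in turn rests on the inequalities of Nikol'skii and
Bernstein.

The aim of this paper is to prove the theorem without this chain. The
chain serves to recover a polynomial of degree $l$ from its values at
the centers with only a constant loss. We observe that a loss of $A^l$
is harmless, because the Taylor remainder of a Gaussian decays
factorially. An inequality with such a loss follows from Lagrange
interpolation and the fact that $D+1$ vectors in a $D$-dimensional
space are linearly dependent. No extension theorem, cubature formula or
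concentration inequality is needed. The resulting estimate is also
stronger than the original one, and it shows that the degradation of
the learning rate asserted in \cite{Lin2015} can be avoided by changing
the width and the number of neurons.

Section II states the approximation theorem and compares its proof with
earlier work. Section III gives the consequences for learning. The
proofs are in Section IV, and Section V ends with a question.

\section{Approximation by ELM with Gaussian kernel}

\subsection{The hypothesis space}

Let $d,s,n\in\mathbf N$ and $a,\sigma>0$. Write $I^d=[0,1]^d$ and
$B=[-a,1+a]^d$. We denote by $|x|$ the Euclidean norm of a point, by
$|E|$ the Lebesgue measure of a set, and by $\|\cdot\|_E$ the uniform
norm on $E$. The kernel used in \cite{Eberts2011,Lin2015} is
$$
 K(h)=\sum_{j=1}^s\binom sj\frac{(-1)^{j-1}}{j^d}
 \Big(\frac2{\pi\sigma^2}\Big)^{\frac d2}
 \exp\Big\{-\frac{2|h|^2}{j^2\sigma^2}\Big\}.
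$$
Its integral over $\mathbf R^d$ is $1$, and the absolute values of the
coefficients of the exponentials add up to at most $2^s\sigma^{-d}$.
The centers $\theta_1,\dots,\theta_n$ are drawn independently from a
distribution $\mu$ on $B$. The hypothesis space is
$$
 \mathcal H=\mathrm{span}\{K(\cdot-\theta_j):1\le j\le n\}
 \subset C(I^d),
$$
and $\dist(f,\mathcal H)=\inf_{g\in\mathcal H}\|f-g\|_{I^d}$.

We call $\mu$ \emph{nonsingular} if it is not carried by a set of
Lebesgue measure zero. Every distribution with a density is
nonsingular, even if the density vanishes on most of $B$.

\subsection{The approximation theorem}

The $s$-th modulus of smoothness of $f\in C(I^d)$ is
$$
 \omega_s(f,t)=\sup\Big|\sum_{j=0}^s\binom sj(-1)^{s-j}f(x+jh)\Big|,
$$
where the supremum is over all $x,h$ with $|h|\le t$ and
$x,x+sh\in I^d$.

\begin{theorem}\label{T1}
Let $\mu$ be nonsingular and $1\le\gamma<2$. For all $n\in\mathbf N$
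and $\sigma>0$, with confidence at least $1-2\exp\{-cn\sigma^{2d}\}$,
every $f\in C(I^d)$ satisfies
\begin{equation}\label{main}
 \dist(f,\mathcal H)\le
 C\big(\omega_s(f,\sigma^\gamma)+e^{-1/\sigma}\|f\|_{I^d}\big).
\end{equation}
Here $C$ depends only on $d,s,\gamma$, and $c>0$ only on $d,a,\mu$.
\end{theorem}

Since $e^{-1/\sigma}\le d!\,\sigma^d$, the case $\gamma=1$ gives
\begin{equation}\label{original}
 \dist(f,\mathcal H)\le
 C\big(\omega_s(f,\sigma)+\sigma^d\|f\|_{I^d}\big)
\end{equation}
with $C=C(d,s)$. This is the estimate of \cite[Theorem 1]{Lin2015},
with the same confidence. The statement there allows an arbitrary
$\mu$, although the proof of \cite[Lemma 5]{Lin2015} treats $\mu$ as
Lebesgue measure. The next proposition shows that some hypothesis on
$\mu$ is unavoidable, and so is the dependence of $c$ on $\mu$.

\begin{proposition}\label{P1}
If $\mu$ is carried by the hyperplane $\{x:x_{(1)}=1/2\}$, there are no
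$c,C>0$ for which \eqref{original} holds with the stated confidence for
all $f,n,\sigma$. Nor does one pair $c,C$ serve all nonsingular $\mu$.
\end{proposition}

We now compare the proof with earlier work. From \cite{Lin2015} we keep
the use of Jackson's theorem and the truncation of the Gaussian at a
degree of order $\sigma^{-2}$. Testing a network against an
annihilating measure is the method of Cybenko \cite{Cybenko1989}.
Passing through polynomials is also standard \cite{Mhaskar1996}, as is
writing the target as an exact convolution with the kernel
\cite{Hangelbroek2010}.

Madych and Nelson \cite{Madych1992} set an exponential loss for
polynomials against a Taylor remainder, for points that fill a cube.
The closest result to our Lemma~\ref{L2} is due to de Dios Pont,
Greilhuber, Liehr and Taylor \cite[Proposition 2.1]{deDios2026}, who
make the same trade in phase retrieval. They obtain a norming
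inequality from uniformly random points by using the Remez inequality,
Warren's bound on sign patterns and Vapnik--Chervonenkis theory. We
replace the last two tools by a leave-one-out count, of the kind used
by Efron \cite{Efron1965} and in the sampling lemma of G\"artner and
Welzl \cite{Gartner2001}.

For random sigmoidal neurons, Fu and Wang \cite{Fu2026} proved nearly
optimal Sobolev rates by Fourier analysis and matrix concentration.
They assume a density bounded away from zero, and they also control the
output weights, which we do not.

\section{Learning by ELM with Gaussian kernel}

\subsection{The regression setting}

Let ${\bf z}=(x_i,y_i)_{i=1}^m$ be independent samples from a
distribution $\rho$ on $I^d\times[-M,M]$, independent of the centers.
Let $f_\rho(x)=\mathbf E(y\mid x)$, and let $\|\cdot\|_\rho$ be the
$L^2$ norm for the distribution of $x$. The ELM estimator $f_{\bf z}$
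minimizes $\sum_i(g(x_i)-y_i)^2$ over $g\in\mathcal H$. With $\pi_M$
denoting truncation to $[-M,M]$, its risk for given centers is
$$
 \mathcal R=\mathbf E_{\rho^m}\|\pi_Mf_{\bf z}-f_\rho\|_\rho^2 .
$$
Let $r=q+\beta$, where $q\ge0$ is an integer and $0<\beta\le1$. The
class $\mathcal F^r$ consists of the functions on $I^d$ whose partial
derivatives of order $q$ are $\beta$-H\"older with a fixed constant
$c_0$. If $r\le s$, such functions satisfy $\omega_s(f,t)\le Ct^r$.

\subsection{Learning rates}

\begin{theorem}\label{T2}
Let $\mu$ be nonsingular, $m\ge2$, $0<r\le s$ and
$f_\rho\in\mathcal F^r$.

(a) Let $\varepsilon>0$, $\sigma=m^{-\frac{1-\varepsilon}{2r+2d}}$ and
$n=\lfloor m^{\frac d{r+d}}\rfloor$. With confidence at least
$1-2\exp\{-cm^{\frac{\varepsilon d}{r+d}}\}$,
$$
 \mathcal R\le Cm^{-\frac{(1-\varepsilon)r}{r+d}}\log m .
$$

(b) Let $0<\varepsilon\le\frac12$,
$\sigma=m^{-\frac{1-\varepsilon}{4r+2d}}$ and
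$n=\lfloor m^{\frac d{2r+d}}\rfloor$. With confidence at least
$1-2\exp\{-cm^{\frac{\varepsilon d}{2r+d}}\}$,
$$
 \mathcal R\le Cm^{-\frac{2r(1-\varepsilon)^2}{2r+d}} .
$$
Here $c>0$ depends only on $d,a,\mu$, and $C$ only on $d,s,r,M,c_0$
and, in (b), on $\varepsilon$.
\end{theorem}

Part (a) contains the bound of \cite[Theorem 2]{Lin2015}. Part (b)
comes arbitrarily close to the minimax rate $m^{-2r/(2r+d)}$
\cite[Chap.~3]{Gyorfi2002}. In \cite[Theorem 3]{Lin2015} that rate is
approached for $d/2\le r\le d$ by a regularized estimator with
$m^{2d/(2r+d)}$ neurons. We do not treat that estimator here.

Part (b) contradicts the conclusion of \cite{Lin2015} that, without
regularization, the rate cannot be better than $m^{-r/(r+d)}$. The
lower bounds there rely on \cite[Lemma 10]{Lin2015}, which asserts that
$\|g'\|_{[0,1]}\le C\sqrt n\,\|g\|_{[0,1]}$ on $\mathcal H$ when
$d=s=1$ and $\sigma\ge n^{-1/2}$. This inequality is false. For
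$n\ge2$ distinct centers, $\mathcal H$ has dimension $n$, so it
contains a nonzero $g$ that vanishes at $1/n,\dots,(n-1)/n$. The mean
value theorem then gives $\|g'\|_{[0,1]}\ge n\|g\|_{[0,1]}$.

\section{Proofs}

\subsection{Proof of Theorem \ref{T1}}

Let $\mathcal P_l$ be the space of real polynomials on $\mathbf R^d$ of
total degree at most $l$, where $l\ge1$. We quote the classical Jackson
theorem for the cube (see \cite[Chap.~V]{Timan1963}, or
\cite[Theorem 1.1]{Totik2014} for a sharper form): for $f\in C(I^d)$
and $N\ge sd$,
\begin{equation}\label{jackson}
 \min_{P\in\mathcal P_N}\|f-P\|_{I^d}\le C(d,s)\,\omega_s(f,1/N).
\end{equation}

Two lemmas are needed. The first is a crude form of the Remez
inequality of Brudnyi and Ganzburg \cite{Brudnyi1973}. We include its
standard proof.

\begin{lemma}\label{L1}
Let $E$ be a compact set of positive measure, contained in the closed
ball of radius $R$ about $y\in\mathbf R^d$. Then, with $C_d$ depending
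only on $d$,
$$
 |P(y)|\le\big(C_dR^d/|E|\big)^l\,\|P\|_E,\qquad P\in\mathcal P_l .
$$
\end{lemma}

\begin{IEEEproof}
Let $S_d$ be the area of the unit sphere. By polar coordinates about
$y$, there is a unit vector $\xi$ for which
$J=\{t\in[0,R]:y+t\xi\in E\}$ has length
$\lambda\ge|E|/(S_dR^{d-1})$. Choose $t_0,\dots,t_l\in J$ with
$|J\cap[0,t_i]|=i\lambda/l$, so that $|t_i-t_j|\ge|i-j|\lambda/l$.
Lagrange's formula for $t\mapsto P(y+t\xi)$, evaluated at $t=0$, bounds
$|P(y)|$ by $\|P\|_E$ times
$$
 \sum_{i=0}^l\frac{(Rl/\lambda)^l}{i!\,(l-i)!}
 =\frac{(2Rl/\lambda)^l}{l!}\le\Big(\frac{2eR}{\lambda}\Big)^l .
$$
Thus we may take $C_d=2eS_d$.
\end{IEEEproof}

The second lemma contains all the probability in the proof. Put
$U=[-1,2]^d$, and let $b$ be the diameter of $U\cup B$.

\begin{lemma}\label{L2}
Let $\mu$ be nonsingular. There are $A\ge1$ and $c_1>0$, depending only
on $d,a,\mu$, such that for all $l,n\in\mathbf N$, with confidence at
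least $1-2\exp\{-c_1n/l^d\}$,
\begin{equation}\label{norming}
 \|P\|_U\le A^l\max_{1\le j\le n}|P(\theta_j)|
 \quad\text{for all }P\in\mathcal P_l .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $D=\dim\mathcal P_l\le(l+1)^d$. For a finite list $\Theta$ of
points of $B$, let $E(\Theta)$ be the set of $y\in B$ such that
$$
 |P(y)|\le D\max_{\theta\in\Theta}|P(\theta)|
 \quad\text{for all }P\in\mathcal P_l .
$$
This is a closed condition on $(y,\Theta)$.

Call an entry of a list \emph{exposed} if it lies outside the set $E$
of the remaining entries. A list has at most $D$ exposed entries.
Indeed, any $D+1$ entries $y_i$ satisfy a nontrivial relation
$\sum_i\alpha_iP(y_i)=0$ on $\mathcal P_l$, and an entry with the
largest $|\alpha_i|$ is not exposed. Among $k+1$ independent samples
from $\mu$, each is equally likely to be exposed. Hence a list $\Theta$
of $k$ independent samples satisfies
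$$
 \mathbf E\,\mu\big(B\setminus E(\Theta)\big)\le D/(k+1).
$$

Since $\mu$ is nonsingular, its absolutely continuous part has density
at least some $t\in(0,1]$ on a set $S\subset B$ with $|S|>0$. Put
$\eta=t|S|/2\le1/2$. If $\mu(B\setminus E)\le\eta$, then
$|S\setminus E|\le|S|/2$, and so $|E|\ge\eta$. For
$k=\lceil2D/\eta\rceil$, Markov's inequality therefore gives
$|E(\Theta)|\ge\eta$ with probability at least $1/2$.

The $n$ centers contain $\lfloor n/k\rfloor$ independent lists of
length $k$, and $k\le3(2l)^d/\eta$. The probability that none of them
has $|E(\Theta)|\ge\eta$ is at most
$2^{-\lfloor n/k\rfloor}\le2\exp\{-c_1n/l^d\}$. If one of them does,
Lemma~\ref{L1} with $E=E(\Theta)$ and $R=b$ gives
$$
 \|P\|_U\le(C_db^d/\eta)^l\,D\max_j|P(\theta_j)| .
$$
As $D\le2^{dl}$, this proves \eqref{norming}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{T1}]
If $\sigma\ge1$, then $e^{-1/\sigma}\ge1/e$ and the approximant $0$
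suffices. Let $\sigma<1$ and $L=\lceil2(eAb/\sigma)^2\rceil$. By
Lemma~\ref{L2}, inequality \eqref{norming} holds for $l=2L$ with
confidence at least $1-2\exp\{-cn\sigma^{2d}\}$. Fix centers for which
it holds. From now on $C$ denotes constants that depend only on
$d,s,\gamma$.

By the Hahn--Banach theorem, there is a signed measure $\nu$ on $I^d$,
of total variation at most $1$, that annihilates $\mathcal H$ and
satisfies $\int f\,d\nu=\dist(f,\mathcal H)$. The function
$$
 u(y)=\int_{I^d}K(x-y)\,d\nu(x),\qquad y\in\mathbf R^d,
$$
vanishes at every center. Also, since
$|K(h)|\le2^s\sigma^{-d}e^{-2|h|^2/(s\sigma)^2}$, the substitution
$h=\sigma v$ gives
\begin{equation}\label{kernel}
 \int_{\mathbf R^d}|K(h)|\,e^{|h|+|h|^2/(s\sigma)^2}dh\le\kappa,
\end{equation}
where $\kappa=2^s\int_{\mathbf R^d}e^{|v|-|v|^2/s^2}dv$.

\emph{Step 1: $u$ is small.} For $x\in I^d$ and $y\in U\cup B$, each
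exponential in $K(x-y)$ is $e^{-t}$ with $0\le t\le2b^2/\sigma^2$.
Replace it by $\sum_{i<L}(-t)^i/i!$. The error is at most
$$
 t^L/L!\le(et/L)^L\le e^{-L}A^{-2L}.
$$
This turns $u$ into a polynomial $T\in\mathcal P_{2L}$ with
$$
 \|u-T\|_{U\cup B}\le\tau:=2^s\sigma^{-d}e^{-L}A^{-2L}.
$$
In particular $|T(\theta_j)|\le\tau$ for all $j$, and \eqref{norming}
yields
$$
 \|u\|_U\le\tau+A^{2L}\tau\le2^{s+1}\sigma^{-d}e^{-1/\sigma^2}.
$$
If $y\notin U$ and $x\in I^d$, then $h=x-y$ satisfies $|h|\ge1$ and
$|y|\le|h|+\sqrt d$. By \eqref{kernel}, the integral of
$|u(y)|e^{|y|}$ outside $U$ is thus at most
$\kappa e^{\sqrt d}e^{-1/(s\sigma)^2}$. Altogether,
\begin{equation}\label{small}
 \int_{\mathbf R^d}|u(y)|e^{|y|}dy\le C\sigma^{-d}e^{-1/(s\sigma)^2}.
\end{equation}

\emph{Step 2: every polynomial is a convolution with $K$.} Since
$\int K=1$, the operator $Wp=p-K*p$ annihilates constants and lowers
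the degree of every other polynomial. So $W^{N+1}=0$ on
$\mathcal P_N$, and each $P\in\mathcal P_N$ can be written as
$$
 P=Q-WQ=K*Q,\qquad Q=\sum_{i=0}^NW^iP .
$$
To estimate $Q$, let $\|p\|_*=\sup_{y\in\mathbf R^d}|p(y)|e^{-|y|}$.
By \eqref{kernel} we have $\|Wp\|_*\le(1+\kappa)\|p\|_*$, whence
$\|Q\|_*\le(2+\kappa)^N\|P\|_*$. Lemma~\ref{L1} with $E=I^d$ and
$R=|y|+\sqrt d$, together with $R^{dN}\le(dN)!\,e^R$, gives
$\|P\|_*\le e^{\sqrt d}C_d^N(dN)!\,\|P\|_{I^d}$. Therefore
\begin{equation}\label{inverse}
 \|Q\|_*\le(CN)^{dN}\|P\|_{I^d}.
\end{equation}

\emph{Step 3: conclusion.} Take $N=sd\lceil\sigma^{-\gamma}\rceil$, and
let $P$ attain the minimum in \eqref{jackson}. Then
$\|P\|_{I^d}\le2\|f\|_{I^d}$. By Fubini's theorem, \eqref{small} and
\eqref{inverse},
\begin{align*}
 \Big|\int P\,d\nu\Big|
 &=\Big|\int_{\mathbf R^d}Q(y)u(y)\,dy\Big|\\
 &\le(CN)^{dN}\sigma^{-d}e^{-1/(s\sigma)^2}\|f\|_{I^d}\\
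 &\le Ce^{-1/\sigma}\|f\|_{I^d}.
\end{align*}
The last inequality holds because $\gamma<2$ makes
$N\log N=o(\sigma^{-2})$ as $\sigma\to0$. Finally,
$$
 \dist(f,\mathcal H)=\int f\,d\nu
 \le\|f-P\|_{I^d}+\Big|\int P\,d\nu\Big|,
$$
and \eqref{main} follows from \eqref{jackson} and
$1/N\le\sigma^\gamma$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{P1}}

\begin{IEEEproof}
Let $f(x)=x_{(1)}$. If all centers lie on the hyperplane, every
$g\in\mathcal H$ takes the same value at $0$ and at $(1,0,\dots,0)$, so
$\dist(f,\mathcal H)\ge1/2$. Given $c,C>0$, choose $\sigma$ so that the
right side of \eqref{original} is below $1/2$, and then $n$ so that
$2\exp\{-cn\sigma^{2d}\}<1/2$. For the given $\mu$, inequality
\eqref{original} fails almost surely. Now let $\mu_0$ be uniform on
$B$. For the nonsingular distribution $(1-\delta)\mu+\delta\mu_0$, the
inequality fails with probability at least $(1-\delta)^n$, which
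exceeds $1/2$ for small $\delta>0$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{T2}}

As in \cite{Lin2015}, we use the standard bound
\cite[Theorem 11.3]{Gyorfi2002} for truncated least squares over a
fixed linear space $\mathcal H$ of dimension at most $n$. It states
that, with an absolute constant $C$,
\begin{equation}\label{oracle}
 \mathcal R\le CM^2\frac{n(1+\log m)}m
 +8\inf_{g\in\mathcal H}\|g-f_\rho\|_\rho^2 .
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{T2}]
We have $\|f_\rho\|_{I^d}\le M$, and both
$\omega_s(f_\rho,\sigma^\gamma)$ and $e^{-1/\sigma}$ are at most
$C\sigma^{\gamma r}$. By Theorem~\ref{T1} and \eqref{oracle},
$$
 \mathcal R\le C\Big(\frac{n\log m}m+\sigma^{2\gamma r}\Big)
$$
with confidence at least $1-2\exp\{-cn\sigma^{2d}\}$. For (a), take
$\gamma=1$ and note that
$n\sigma^{2d}\ge\frac12m^{\varepsilon d/(r+d)}$. For (b), take
$\gamma=2(1-\varepsilon)$ and note that
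$n\sigma^{2d}\ge\frac12m^{\varepsilon d/(2r+d)}$. In this case
$\sigma^{2\gamma r}=m^{-2r(1-\varepsilon)^2/(2r+d)}$, which dominates
the first term up to a constant.
\end{IEEEproof}

\section{Conclusions}

The approximation theorem for ELM with Gaussian kernel needs only one
property of the random centers: they control polynomials up to a factor
exponential in the degree. This property has an elementary proof, and
it does not require the centers to fill the cube. It also yields a
nearly optimal learning rate for exact least squares. The output
weights may be very large, so our results say nothing about numerical
stability, for which regularization remains useful.

Theorem~\ref{T1} covers all nonsingular distributions, while
Proposition~\ref{P1} excludes some singular ones. This leaves the
following question.

\begin{question}
For which singular distributions $\mu$ does \eqref{original} hold with
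confidence $1-2\exp\{-cn\sigma^{2d}\}$?
\end{question}

\end{document}
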